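# A Duality-free Proof of Tightness for the Quaternion Relaxation of the Robust Wahba Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *robust Wahba problem* asks for the rotation that aligns two lists of vectors when some pairs may be mismatched. Yang and Carlone relaxed its Truncated Least Squares (TLS) formulation to a semidefinite program (SDP) and proved that, on noiseless and outlier-free data, the optimal solution of the SDP has rank 1 and solves the original problem. Their proof, like the shorter one later given by Peng, Fazlyab, and Vidal, constructs a dual certificate. Our first contribution is a proof of the full theorem that uses no duality. Once the SDP variable is factored, each binary variable of the TLS cost turns into a cosine, and the theorem follows from the Cauchy–Schwarz inequality and its equality case. Our second contribution is a by-product: the same expression for the cost gives an explicit condition under which the relaxation stays tight with a constant fraction of outliers.

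## 1. Introduction

The *Wahba problem* [8], or *rotation search*, is the task of recovering a rotation from vectors measured in two frames. It arises in attitude determination, point cloud registration, and image stitching. Given pairs $a_i,b_i\in\mathbb R^3$ and noise levels $\sigma_i>0$, $i=1,\dots,N$, the classical estimate solves

$$\min_{R\in \mathrm{SO}(3)}\ \sum_{i=1}^N \frac{\|b_i-Ra_i\|^2}{\sigma_i^2}. \tag{1}$$

A few wrong pairs can ruin this estimate. Yang and Carlone [9] therefore truncate each term, write the result as a Quadratically-Constrained Quadratic Program (QCQP), and relax it to an SDP. Their main theorem [9, Theorem 7] states that, without noise and outliers, even their *naive* relaxation is tight.

Our goal is a proof of this theorem that (i) works on the naive relaxation as originally written, (ii) gives every claim, including the rank of the optimal solution, and (iii) needs no optimization theory. The earlier proofs, reviewed in Section 2, derive a dual problem and its optimality conditions, and then exhibit multipliers that satisfy them.

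**Contribution.** Our first contribution (Section 5, Theorem 2) is such a proof. We write the cost of an arbitrary feasible point as a sum of terms that are nonnegative by Cauchy–Schwarz, and observe that they all vanish only at the ground truth. The only preparation is a classical quaternion identity (Section 3), which we also prove.

The second contribution (Section 5, Proposition 4) extends tightness to noiseless unit vectors with outliers. The proof of Theorem 2 does not depend on it.

## 2. Related Work

### 2.1. Tightness without outliers

**The Original Proof.** Yang and Carlone [9, Supplementary Material, Section E] derive the Lagrangian dual and a sufficient condition for strong duality based on the Karush–Kuhn–Tucker (KKT) equations. They then change basis using the true quaternion, determine the sparsity pattern of the multipliers, choose the free blocks, and verify that the resulting matrix is positive semidefinite with corank 1. The general form of this certificate method is described by Cifuentes *et al.* [2].

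**The Shortest Earlier Proof.** The closest work, and the simplest proof we know of, is by Peng, Fazlyab, and Vidal [6, 7]. In the numbering of [7], they pass to a $\{0,1\}$ version of the relaxation, which an appendix relates to the naive one. They derive its dual (Lemma 2.2), establish strong duality through Slater's condition (Proposition 2.4), reduce the KKT system to three conditions (Proposition 2.5), and exhibit a certificate (Theorem 3.1). Their theorem states that the lifted ground truth is *a* minimizer. Uniqueness, and hence the rank claim of [9], is not part of the statement, although the proof closes with a remark on the equality case.

**Relation to Our Proof.** Both earlier proofs end with a sum of squares, and completing the squares in our eq. (8) gives the same one up to a change of variables, *cf.* [7, eq. (3.1)]. We claim no novelty for that expression. The simplification is that it never has to be found: nonnegativity and the equality case are visible in the primal cost. This removes the reparametrization, the dual problem, the optimality conditions, and the certificate, and it makes a separate corank argument unnecessary.

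We borrow two classical ideas. The residual that is linear in the quaternion goes back at least to Faugeras and Hebert [3]. Reading a relaxed sign as an inner product of unit vectors is familiar from Goemans and Williamson [4].

### 2.2. Tightness with outliers

For noiseless inliers, Peng *et al.* [7, Theorem 3.2] prove tightness when every outlier can be recognized from the lengths $\|a_i\|$ and $\|b_i\|$ alone. They show that clustered outliers can prevent exact recovery, and otherwise leave open the range [7, eq. (3.2)], which contains the unit-norm outliers treated in Proposition 4. Carlone [1] bounds the estimation error of related moment relaxations.

## 3. Problem Formulation: Robust Wahba

### 3.1. Truncated least squares

For a threshold $\bar c>0$, the robust Wahba problem of [9] is

$$\min_{R\in \mathrm{SO}(3)}\ \sum_{i=1}^N \min\Big(\frac{\|b_i-Ra_i\|^2}{\sigma_i^2},\ \bar c^{\,2}\Big). \tag{2}$$

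### 3.2. Quaternion formulation

**Preliminaries on Quaternions.** We write a quaternion as a column $q=[v;\,s]\in\mathbb R^4$ with the scalar part last, and set $\hat a=[a;\,0]$ for $a\in\mathbb R^3$. The product is $p\otimes q=\Omega_1(p)\,q=\Omega_2(q)\,p$, where

$$\Omega_1(q)=\begin{bmatrix} sI_3+[v]_\times & v\\ -v^{\mathsf T} & s\end{bmatrix},\qquad \Omega_2(q)=\begin{bmatrix} sI_3-[v]_\times & v\\ -v^{\mathsf T} & s\end{bmatrix}, \tag{3}$$

and $[v]_\times$ is the cross-product matrix. We use the following textbook facts (see, *e.g.*, [5]).

- The product is associative, and $\|p\otimes q\|=\|p\|\,\|q\|$.
- A unit quaternion $q$ defines a rotation $R(q)$ by $q\otimes\hat a\otimes q^{-1}=[R(q)a;\,0]$.
- Each rotation comes from exactly two unit quaternions, $\pm q$.

The data enter the relaxation through the matrices

$$M_i=\frac{(\|a_i\|^2+\|b_i\|^2)\,I_4+2\,\Omega_1(\hat b_i)\,\Omega_2(\hat a_i)}{\sigma_i^2}. \tag{4}$$

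**Proposition 1 (Linear Residual).** *Let $A_i=\big(\Omega_1(\hat b_i)-\Omega_2(\hat a_i)\big)/\sigma_i$. Then $M_i=A_i^{\mathsf T}A_i$, and $\|A_iq\|=\|b_i-R(q)a_i\|/\sigma_i$ for every unit quaternion $q$.*

The short verification is in Section A of the Supplementary Material.

## 4. Binary Cloning and QCQP

The *binary cloning* of [9] attaches to the unknown quaternion $q_0$ one copy $q_i=\theta_iq_0$ per measurement, where the sign $\theta_i$ accepts ($+1$) or rejects ($-1$) the measurement. With $x=[q_0;\,q_1;\dots;q_N]$, the resulting QCQP is

$$\min_{x\in\mathbb R^{4(N+1)}}\ x^{\mathsf T}Qx\quad\text{subject to}\quad q_0^{\mathsf T}q_0=1,\quad q_iq_i^{\mathsf T}=q_0q_0^{\mathsf T}\ \ (i=1,\dots,N). \tag{5}$$

Here $Q$ is the cost matrix of [9]. Its $4\times4$ blocks, indexed by $0,\dots,N$, are zero except for

$$[Q]_{ii}=\tfrac12\big(M_i+\bar c^{\,2}I_4\big),\qquad [Q]_{0i}=[Q]_{i0}=\tfrac14\big(M_i-\bar c^{\,2}I_4\big)\qquad(i=1,\dots,N). \tag{6}$$

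At a feasible point, measurement $i$ contributes $\frac{1+\theta_i}{2}\|A_iq_0\|^2+\frac{1-\theta_i}{2}\bar c^{\,2}$ to the cost. Minimizing over the signs returns (2).

## 5. Semidefinite Relaxation

Replacing $xx^{\mathsf T}$ by a positive semidefinite matrix gives the naive relaxation of [9]:

$$\min_{Z\succeq0}\ \operatorname{tr}(QZ)\quad\text{subject to}\quad \operatorname{tr}([Z]_{00})=1,\quad [Z]_{ii}=[Z]_{00}\ \ (i=1,\dots,N). \tag{7}$$

The following is [9, Theorem 7], with the minimizer made explicit.

**Theorem 2 (Tightness without Noise and Outliers).** *Suppose that $b_i=R(q^\star)a_i$ for all $i$, where $q^\star$ is a unit quaternion, and that two of the $a_i$ are not parallel. Let $x^\star=[q^\star;\dots;q^\star]$. Then:*

1. *problems (5) and (7) have the same optimal cost;*
2. *problem (7) has a unique optimal solution $Z^\star$, and its rank is 1;*
3. *$Z^\star=x^\star(x^\star)^{\mathsf T}$, and $x^\star$ is a global minimizer of (5).*

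The full proof is in Section B. The idea is that factoring $Z$ replaces each quaternion $q_i$ by a matrix $X_i$, and the cost keeps the form it had in Section 4. The first $\theta_i$ becomes the cosine of the angle between $A_iX_0$ and $A_iX_i$, and the second becomes the cosine of the angle between $X_0$ and $X_i$. Cosines lie in $[-1,1]$, so the cost is nonnegative. Zero cost forces first $X_i=X_0$ and then $A_iX_0=0$.

**Remark 3 (Redundant Constraints).** The relaxation QUASAR of [9] adds to (7) constraints that $xx^{\mathsf T}$ satisfies for every feasible $x$. Its feasible set is smaller and still contains $Z^\star$, so Theorem 2 holds for QUASAR too.

With outliers the optimal cost is no longer zero, but the same expression for the cost can still be bounded term by term.

**Proposition 4 (Tightness with Outliers).** *Let all $a_i,b_i$ be unit vectors, let $\sigma_i=\sigma$ for all $i$, and suppose $\beta=\sigma\bar c\le2$. For a unit quaternion $q^\star$, put $d_i=\|b_i-R(q^\star)a_i\|$. Suppose that the indices split into inliers $\mathcal I$, with $d_i=0$, and outliers $\mathcal O$, with $d_i>\beta$, and that*

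$$G=\sum_{i\in\mathcal I}\big(I_3-a_ia_i^{\mathsf T}\big)-\sum_{i\in\mathcal O}\Big(1+\frac{4}{d_i^2-\beta^2}\Big)I_3\ \succ\ 0 .$$

*Then the three claims of Theorem 2 hold with $x^\star=[q^\star;\,\theta_1q^\star;\dots;\theta_Nq^\star]$, where $\theta_i=1$ on $\mathcal I$ and $\theta_i=-1$ on $\mathcal O$.*

The proof is in Section C. The first sum in $G$ measures what the inliers lose when the estimate moves away from $q^\star$, and the second bounds what the outliers can gain.

## 6. Examples

**Necessity of the Hypotheses.** If all $a_i$ lie on one line, first rotating about that line and then applying $R(q^\star)$ gives infinitely many zero-cost points of (5). If $\bar c=0$, a case also excluded in the proof in [9], then $[q;\,-q;\dots;-q]$ has zero cost for every unit $q$. In either case, averaging two distinct zero-cost matrices $xx^{\mathsf T}$ gives an optimal solution of (7) of rank 2.

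**A Constant Outlier Rate.** In Proposition 4, suppose that the inliers are isotropic, *i.e.*, $\sum_{i\in\mathcal I}a_ia_i^{\mathsf T}=\frac{|\mathcal I|}{3}I_3$, and that $d_i^2\ge1+\beta^2$ for each outlier. Then $G\succeq\big(\frac23|\mathcal I|-5|\mathcal O|\big)I_3$. The naive relaxation is therefore tight at every outlier rate below $2/17$, however such outliers are arranged.

## 7. Conclusions

We proved the tightness theorem of Yang and Carlone, including the uniqueness and rank of the optimal solution, by applying Cauchy–Schwarz to the factored primal cost. The same viewpoint gives a sufficient condition for tightness with outliers. That condition assumes noiseless inliers and does not use the redundant constraints, so it does not explain the tightness of QUASAR at the 95% outlier rates reported in [9].

---

# Supplementary Material

For matrices, $\langle U,V\rangle=\operatorname{tr}(U^{\mathsf T}V)$ and $\|U\|$ is the Frobenius norm.

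## A. Proof of Proposition 1

*Proof.* By (3), the matrices $\Omega_1(\hat b_i)$ and $\Omega_2(\hat a_i)$ are skew-symmetric. They represent left and right multiplication, so they commute by associativity. Since $\hat a\otimes\hat a=[0;\,-\|a\|^2]$ for every $a$, their squares are $-\|b_i\|^2I_4$ and $-\|a_i\|^2I_4$. Hence

$$\sigma_i^2A_i^{\mathsf T}A_i=-\big(\Omega_1(\hat b_i)-\Omega_2(\hat a_i)\big)^2=\sigma_i^2M_i .$$

For a unit quaternion $q$,

$$\sigma_iA_iq=\hat b_i\otimes q-q\otimes\hat a_i=\big(\hat b_i-q\otimes\hat a_i\otimes q^{-1}\big)\otimes q,$$

and the right-hand side has norm $\|b_i-R(q)a_i\|$. ∎

## B. Proof of Theorem 2

*Proof.* **The optimal cost is zero.** Let $Z$ be feasible for (7). Write $Z=XX^{\mathsf T}$ and split $X$ into blocks $X_0,\dots,X_N$ of four rows each. The constraints read $\|X_0\|=1$ and $X_iX_i^{\mathsf T}=X_0X_0^{\mathsf T}$. Taking traces gives $\|X_i\|=1$ and $\|A_iX_i\|^2=\operatorname{tr}(A_iX_iX_i^{\mathsf T}A_i^{\mathsf T})=\|A_iX_0\|^2$. By (6) and $M_i=A_i^{\mathsf T}A_i$,

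$$\begin{aligned}\operatorname{tr}(QZ)&=\sum_{i=1}^N\Big(\langle X_i,[Q]_{ii}X_i\rangle+2\langle X_0,[Q]_{0i}X_i\rangle\Big)\\ &=\sum_{i=1}^N\Big(\frac12\Big[\|A_iX_0\|^2+\langle A_iX_0,A_iX_i\rangle\Big]+\frac{\bar c^{\,2}}2\Big[1-\langle X_0,X_i\rangle\Big]\Big).\end{aligned} \tag{8}$$

Both square brackets are nonnegative by Cauchy–Schwarz. Both vanish for $X=x^\star$, because $A_iq^\star=0$ by Proposition 1. Since $x^\star$ is feasible for (5), and (7) relaxes (5), both problems have optimal cost zero and $x^\star$ is a global minimizer of (5).

**Only the ground truth has zero cost.** If $Z$ is optimal, every bracket in (8) vanishes. The second bracket gives $X_i=X_0$, as both have unit norm. The first then gives $A_iX_0=0$, for every $i$.

Let $u$ be a nonzero column of $X_0$. By Proposition 1, the rotation $R(u/\|u\|)$ maps every $a_i$ to $b_i$. It thus agrees with $R(q^\star)$ on two non-parallel vectors, hence on their cross product, hence everywhere. So $u$ is a multiple of $q^\star$.

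Since $X_i=X_0$ for all $i$, every column of $X$ is a multiple of $x^\star$. Therefore $Z$ is a multiple of $x^\star(x^\star)^{\mathsf T}$, and $\operatorname{tr}([Z]_{00})=1$ gives $Z=x^\star(x^\star)^{\mathsf T}$. ∎

## C. Proof of Proposition 4

*Proof.* After multiplying the cost by $\sigma^2$, we may take $\sigma=1$ and $\bar c=\beta$. Then $\|A_iu\|\le2\|u\|$ for all $u\in\mathbb R^4$, and $\|A_iq^\star\|=d_i$.

**A quadratic lower bound for each measurement.** Introduce orthonormal coordinates $(v,s)$ on $\mathbb R^4$ by $u=q^\star\otimes[v;\,s]=s\,q^\star+q^\star\otimes\hat v$, and define the quadratic forms

$$\ell_i(u)=\beta^2\|a_i\times v\|^2\quad(i\in\mathcal I),\qquad \ell_i(u)=\beta^2\Big(s^2-\frac{4\|v\|^2}{d_i^2-\beta^2}\Big)\quad(i\in\mathcal O).$$

We claim that

$$\ell_i(u)\le\beta^2\|u\|^2\qquad\text{and}\qquad \ell_i(u)\le\|A_iu\|^2 . \tag{9}$$

The first inequality is immediate. For an inlier, $\hat b_i\otimes q^\star=q^\star\otimes\hat a_i$ gives $A_iu=q^\star\otimes[2\,a_i\times v;\,0]$, and the second inequality follows from $\beta\le2$. For an outlier, the triangle inequality and Cauchy–Schwarz give

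$$d_i^2s^2=\|A_i(sq^\star)\|^2\le\big(\|A_iu\|+2\|v\|\big)^2\le d_i^2\Big(\frac{\|A_iu\|^2}{\beta^2}+\frac{4\|v\|^2}{d_i^2-\beta^2}\Big),$$

which rearranges to the second inequality. Moreover, by the definition of $G$,

$$\sum_{i=1}^N\ell_i(u)=\beta^2\big(|\mathcal O|\,\|u\|^2+v^{\mathsf T}Gv\big). \tag{10}$$

**The optimal cost.** Factor a feasible $Z$ as in Section B, and note that the derivation of (8) made no assumption on the data. Extend $\ell_i$ to matrices $Y$ with four rows by summing over the columns, so that $\ell_i(Y)$ depends only on $YY^{\mathsf T}$. With $U_i=(X_0+X_i)/2$ and $V_i=(X_0-X_i)/2$, the $i$-th term of (8) equals

$$\|A_iU_i\|^2+\beta^2\|V_i\|^2\ \ge\ \ell_i(U_i)+\ell_i(V_i)=\tfrac12\big(\ell_i(X_0)+\ell_i(X_i)\big)=\ell_i(X_0),$$

where we used (9), the parallelogram law, and $X_iX_i^{\mathsf T}=X_0X_0^{\mathsf T}$. Summing over $i$ and using (10), we get $\operatorname{tr}(QZ)\ge\beta^2|\mathcal O|$. The feasible point $x^\star$ attains this value. Hence (5) and (7) have the same optimal cost, and $x^\star$ is a global minimizer of (5).

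**Uniqueness.** Let $Z$ be optimal. Since $G\succ0$, every column of $X_0$ has $v=0$. Thus $X_iX_i^{\mathsf T}=X_0X_0^{\mathsf T}=q^\star(q^\star)^{\mathsf T}$, so $X_i=q^\star w_i^{\mathsf T}$ for unit vectors $w_0,\dots,w_N$. With $t_i=w_0^{\mathsf T}w_i\in[-1,1]$, eq. (8) becomes

$$\operatorname{tr}(QZ)=\beta^2|\mathcal O|+\sum_{i\in\mathcal I}\frac{1-t_i}{2}\,\beta^2+\sum_{i\in\mathcal O}\frac{1+t_i}{2}\,(d_i^2-\beta^2).$$

Optimality forces $t_i=\theta_i$. Hence $w_i=\theta_iw_0$ and $Z=x^\star(x^\star)^{\mathsf T}$. ∎

## References

[1] L. Carlone. Estimation contracts for outlier-robust geometric perception. arXiv:2208.10521, 2022.

[2] D. Cifuentes, S. Agarwal, P. A. Parrilo, and R. R. Thomas. On the local stability of semidefinite relaxations. arXiv:1710.04287, 2017.

[3] O. D. Faugeras and M. Hebert. The representation, recognition, and locating of 3-D objects. *Intl. J. of Robotics Research*, 5(3):27–52, 1986.

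[4] M. X. Goemans and D. P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM*, 42(6):1115–1145, 1995.

[5] B. K. P. Horn. Closed-form solution of absolute orientation using unit quaternions. *J. Opt. Soc. Amer. A*, 4(4):629–642, 1987.

[6] L. Peng, M. Fazlyab, and R. Vidal. Semidefinite relaxations of truncated least-squares in robust rotation search: Tight or not. In *European Conf. on Computer Vision (ECCV)*, 2022.

[7] L. Peng, M. Fazlyab, and R. Vidal. Towards understanding the semidefinite relaxations of truncated least-squares in robust rotation search. arXiv:2207.08350, 2022.

[8] G. Wahba. A least squares estimate of satellite attitude. *SIAM Review*, 7(3):409, 1965.

[9] H. Yang and L. Carlone. A quaternion-based certifiably optimal solution to the Wahba problem with outliers. In *Intl. Conf. on Computer Vision (ICCV)*, pages 1665–1674, 2019. arXiv:1905.12536.
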